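\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\im}{Im}

\title{On the stable sampling rate for wavelet reconstructions from Fourier samples: lower-order terms and exact values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
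Adcock, Hansen and Poon proved that $O(N)$ equispaced Fourier samples suffice to recover $N$ wavelet coefficients with any prescribed reconstruction constant $\theta>1$. We determine the required number of samples up to a bounded additive error. We treat every real, compactly supported, orthonormal multiresolution wavelet and every admissible sampling density. We assume that $\theta$ avoids a discrete subset of $(1,\infty)$, and that the fraction of the finest wavelet scale in use is bounded away from zero.

There are two regimes. In the first, the linear term is followed by explicit terms of orders $\log N$, $(\log N)^{1/3}$ and $\log\log N$, whose coefficients depend neither on $\theta$ nor on the shape of the wavelet. In the second, the correction is bounded. If the sampling density is the reciprocal of an integer, we give this correction exactly, for large $N$ and apart from borderline values of $\theta$, in terms of eigenvalues of prolate matrices. As consequences, we correct the published exact rate for Daubechies wavelets and show that the rate need not be constant within a scale.
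\end{abstract}

\section{Introduction}

In Magnetic Resonance Imaging and related problems, a compactly supported function is observed through finitely many values of its Fourier transform, although it is better represented in a wavelet basis. Each measurement has a cost. One therefore wants to know how many are needed to compute a given number of wavelet coefficients reliably.

\subsection{Generalized sampling and wavelets}

Generalized sampling \cite{AH,AHP2} fits the first $N$ wavelets to $M$ samples by least squares. The \emph{stable sampling rate} $\Theta(N;\theta)$ is the least $M$ for which its condition number and quasi-optimality constant are below $\theta$. No method that is exact on the span of these wavelets has a smaller condition number \cite{AHP2}. Lower bounds for $\Theta$ therefore apply to all such methods.

The main theorem of Adcock, Hansen and Poon \cite[Theorem 4.1]{AHP} states that $\Theta(N;\theta)=O(N)$, with an unspecified constant. For Daubechies wavelets, and for $\theta$ above an explicit threshold, they also identify the constant at complete scales. On the basis of computations, they suggest that $\Theta(\cdot\,;\theta)$ is constant on each scale.

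\subsection{Main results}

Let $\epsilon$ be the sampling density. Suppose that the finest of the first $N$ wavelets have scale $R-1$, and that those of this scale fill an interval of length about $\ell\ge\ell_0>0$. To a real scaling function and a value $\theta$ we attach an explicit frequency $K$. Outside a discrete set, each $\theta$ is either a \emph{crossing value} or a \emph{jump value} (Definition \ref{d:K}).

Our first result is that, for crossing values,
\[
\Theta(N;\theta)=\frac{2K\,2^R}{\epsilon}-2X-2z_1\left(\frac{X}{4\sin^2(\pi\epsilon\ell/2)}\right)^{1/3}+O(1),
\qquad X=\frac{\cot(\pi\epsilon\ell/2)}{2\pi}\log\frac N{\log N},
\]
where $-z_1$ is the largest zero of the Airy function. Only the linear term and the remainder involve $\theta$ and the shape of the wavelet. The other terms depend on $\ell$, so the rate varies by an unbounded amount within a scale.

Our second result is that $\Theta(N;\theta)=2K\,2^R/\epsilon+O(1)$ for jump values. When $1/\epsilon$ is an integer, we find the remainder exactly for large $N$, apart from borderline values of $\theta$. For Daubechies wavelets, all $\theta$ above the threshold of \cite{AHP} are jump values, and all $\theta$ slightly below it are crossing values. Thus both regimes occur.

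\subsection{Related works}

Linearity has been extended to nonuniform samples \cite{AGH}, to two dimensions \cite{AHKM}, and to nonuniform samples in the plane up to the critical gap condition \cite{AGR}. These works concern the order of growth of the rate. For Walsh samples and Haar wavelets the rate is known exactly at complete scales \cite{TH}. We know of no earlier determination of lower-order terms for Fourier samples and wavelets.

The reduction to trigonometric polynomials and the use of partial sums of $\sum_k|\hat\phi(\xi+k)|^2$ come from \cite{AHP}. They already suggest the linear term above, and our work concerns what follows it. The lower-order terms arise because the relevant symbol has its infimum at a discontinuity. Logarithmic effects of discontinuities on Toeplitz eigenvalues are studied, for example, in \cite{LDB,PL}. Our analysis uses the classical diagonalization of the finite Hilbert transform \cite{KP}, in the form involving a M\"obius flow and a Fermi--Dirac multiplier that is familiar from free fermions \cite{CH}. We rederive the identity that we need. The prolate matrices are those of Slepian \cite{Sl}.

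\subsection{Outline}

Section \ref{s:GS} fixes the setting and Section \ref{s:ex} gives two examples. The results are stated in Section \ref{s:main} and proved in Sections \ref{s:p1}--\ref{s:p3}.

\section{Generalized sampling}\label{s:GS}

We write $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}\,dx$, so that the frequency $\pi$ in \cite{AHP} is $1/2$ here. Unlabelled norms are $L^2$ norms.

\subsection{The wavelet reconstruction and Fourier sampling spaces}

Let $\phi$ and $\psi$ be a real-valued scaling function and wavelet of an orthonormal multiresolution analysis. We assume that the support of each has convex hull $[0,a]$, where $a\in\bN$. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, and define $\psi_{j,k}$ likewise.

We use the following standard facts \cite{Dau}. There are trigonometric polynomials $m_0,m_1$, in the span of $e^{-2\pi ik\xi}$, $0\le k\le a$, such that $\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi)$ and $\hat\psi(2\xi)=m_1(\xi)\hat\phi(\xi)$. The matrix
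\begin{equation}\label{e:unitary}
\begin{pmatrix}m_0(\xi)&m_1(\xi)\\ m_0(\xi+\frac12)&m_1(\xi+\frac12)\end{pmatrix}
\end{equation}
is unitary, and $m_1(0)=0$. The function $g=|\hat\phi|^2$ is even and extends to an entire function. Moreover $g(0)=1$, and $\sum_kg(\xi+k)=1$ with locally uniform convergence.

As in \cite{AHP}, list first the $\phi_{0,k}$ with $|k|<a$. Then list the $\psi_{j,k}$ with $j\ge0$ and $-a<k<2^ja$, ordered by $j$ and then by $k$. Let $\cT_N$ be the span of the first $N$ functions. The list up to and including scale $R-1$ has length
\[
N_R=2^Ra+(R+1)(a-1).
\]
For $N>N_0$, define $R$, $q$ and $\ell$ by
\begin{equation}\label{e:ell}
N_{R-1}<N\le N_R,\qquad q=N-N_{R-1},\qquad \ell=q/2^{R-1}.
\end{equation}
Thus $q$ wavelets of the finest scale are used. Along the complete scales $N=N_R$ we have $\ell\to a$.

All listed functions are supported in $[1-a,2a-1]$. We fix a sampling density $0<\epsilon\le1/(3a-2)$, and note that $\epsilon\ell\le1$. Let
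\[
I_M=\{j\in\bZ:-\lfloor M/2\rfloor\le j\le\lceil M/2\rceil-1\}.
\]
The sampling space is spanned by $\sqrt\epsilon\,e^{2\pi i\epsilon jx}$, $j\in I_M$, restricted to an interval of length $1/\epsilon$ containing $[1-a,2a-1]$. The orthogonal projection $P_M$ onto it satisfies $\|P_Mf\|^2=\epsilon\sum_{j\in I_M}|\hat f(\epsilon j)|^2$ for $f\in\cT_N$.

\subsection{The stable sampling rate}

The condition number and quasi-optimality constant of generalized sampling both equal $1/C_{N,M}$ \cite{AHP2}, where $C_{N,M}=\min\{\|P_Mf\|:f\in\cT_N,\ \|f\|=1\}$. The stable sampling rate is
\[
\Theta(N;\theta)=\min\{M:C_{N,M}>1/\theta\},\qquad\theta>1.
\]
The quantity $C_{N,M}$ is nondecreasing in $M$. The rate is nondecreasing in $N$ and nonincreasing in $\theta$.

\subsection{The critical frequency}

For $t>0$ let
\[
\beta(t)=\sum_{k\in\bZ:\,|t+k|<t}g(t+k)=\sum_{0<k<2t}g(t-k).
\]
This is the part of the energy in the frequency class $t+\bZ$ that is visible in the band $(-t,t)$.

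\begin{definition}\label{d:K}
For $\theta>1$, the \emph{critical frequency} is $K=K(\theta)=\sup\{t>0:\beta(t)\le\theta^{-2}\}$. We call $\theta$
\begin{itemize}
\item a \emph{crossing value} if $2K\notin\bZ$ and $\beta'(K)>0$;
\item a \emph{jump value} if $2K\in\bZ$ and $\beta(K)<\theta^{-2}<\beta(K+)$;
\item \emph{exceptional} otherwise.
\end{itemize}
\end{definition}

We also use the $1$-periodic function $\sigma(\xi)=\sum_{k:\,-K\le\xi+k<K}g(\xi+k)$.

\begin{lemma}\label{l:beta}
The following hold.
\begin{enumerate}
\item[(i)] $1/2\le K<\infty$, $K\notin\bZ$ and $\beta(K)\le\theta^{-2}\le\beta(K+)$. Also, $\inf_{t\ge K+\delta}\beta(t)>\theta^{-2}$ for every $\delta>0$.
\item[(ii)] For each $\theta_0>1$ there are only finitely many exceptional $\theta\ge\theta_0$.
\item[(iii)] If $\pm K\notin\xi+\bZ$, then $\sigma(\xi)=\beta(t)$, where $t$ is the least modulus exceeding $K$ of a point of $\xi+\bZ$.
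\item[(iv)] If $\theta$ is a crossing value, then $\beta(K)=\theta^{-2}$, $g(K)>0$, $m_1(K)\ne0$ and $4K\notin\bZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each interval $(p/2,(p+1)/2]$, $p=0,1,\dots$, the function $\beta$ agrees with an entire function. For $2t\in\bN$ we have $\beta(t+)=\beta(t)+g(t)$. So $\beta$ is left-continuous and lower semicontinuous. It vanishes on $(0,1/2]$, equals $1$ at positive integers, and tends to $1$ at infinity. This gives (i).

If $\theta\ge\theta_0$ is exceptional, then $K\le K(\theta_0)$, and $\theta^{-2}$ is either a critical value of $\beta$ or a one-sided limit at a point of $\frac12\bZ$. By analyticity there are finitely many such values on a bounded interval, which gives (ii). Part (iii) follows from the evenness of $g$.

In (iv), $\beta(K)=\theta^{-2}$ by continuity. Let $t$ be the least modulus exceeding $K$ in $K+\bZ$. Then $\beta(K)+g(K)=\beta(t)>\theta^{-2}$, so $g(K)>0$. Next, the relation $g(2\xi)=|m_0(\xi)|^2g(\xi)$ and (\ref{e:unitary}) give
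\[
\beta(2K)=(1-|m_1(K)|^2)\beta(K)+|m_1(K)|^2\sum_{\xi\in K+\frac12+\bZ,\ |\xi|<K}g(\xi).
\]
If $4K\in\bZ$, then $K+\frac12\in-K+\bZ$, and the last sum is $\beta(K)$. So either of $4K\in\bZ$ and $m_1(K)=0$ would imply $\beta(2K)=\theta^{-2}$, contrary to the definition of $K$.
\end{proof}

\section{Examples}\label{s:ex}

We illustrate the two regimes with the Haar wavelet, $\epsilon=1/2$ and $N=2^R$. Both examples are verified in Section \ref{s:p3}.

\begin{enumerate}
\item \textbf{A crossing value.} Take $\theta=1.2$, for which the first example in \cite[Section 3]{AHP} uses $4N$ samples. Here $K\approx0.673$ is the root in $(1/2,1)$ of $1.2\sin(\pi K)=\pi(1-K)$, and
\[
\Theta(N;1.2)=4KN-\frac{\log N}{\pi}-z_1\left(\frac{2\log N}{\pi}\right)^{1/3}+\frac{\log\log N}{\pi}+O(1).
\]
\item \textbf{Jump values.} For all sufficiently large $R$,
\[
\Theta(N;2)=2N,\qquad\Theta(N;3)=2N-1,\qquad\Theta(N;5)=2N-2.
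\]
\end{enumerate}

\section{Main results}\label{s:main}

The setting is that of Section \ref{s:GS}, and $R$ and $\ell$ are defined by (\ref{e:ell}). We fix $\ell_0\in(0,a)$. Implied constants may depend on the wavelet, $\epsilon$, $\theta$ and $\ell_0$.

\subsection{Lower-order terms at crossing values}

Let $-z_1=-2.3381\ldots$ be the largest zero of $\Ai$. For $0<\alpha\le\pi$ and $\Lambda>1$ put
\begin{equation}\label{e:mu}
X(\alpha,\Lambda)=\frac{\cot(\alpha/2)}{2\pi}\log\frac{\Lambda}{\log\Lambda},\qquad
\mu(\alpha,\Lambda)=X(\alpha,\Lambda)+z_1\left(\frac{X(\alpha,\Lambda)}{4\sin^2(\alpha/2)}\right)^{1/3}.
\end{equation}

\begin{theorem}\label{t:cross}
Let $\theta$ be a crossing value. Then, uniformly over all $N$ with $\ell\ge\ell_0$,
\[
\Theta(N;\theta)=\frac{2K\,2^R}{\epsilon}-2\mu(\pi\epsilon\ell,N)+O(1).
\]
\end{theorem}

\begin{remark}
The term $\mu$ vanishes only if $\epsilon\ell=1$. For $R\ge2$ this means $a=1$, $\epsilon=1$ and $N=N_R$. If $N\to\infty$ with $\ell\to\ell_*\in(0,a)$, the theorem gives
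\[
\Theta(N_R;\theta)-\Theta(N;\theta)\sim\frac1\pi\left(\cot\frac{\pi\epsilon\ell_*}2-\cot\frac{\pi\epsilon a}2\right)\log N.
\]
The equality $\Theta(N;\theta)=\Theta(N_R;\theta)$ suggested in \cite[Remark 8.1]{AHP} therefore holds to first order for these $N$, but fails by an unbounded amount at every crossing value.
\end{remark}

\subsection{Exact rates at jump values}

For $0<W\le1$ and $k\ge1$, let $\lambda_k(W)$ be the largest eigenvalue of the prolate matrix
\[
\left(\frac{\sin\pi W(j-j')}{\pi(j-j')}\right)_{j,j'=1}^k,
\]
whose diagonal entries are $W$. Set $\lambda_0(W)=0$. The sequence $\lambda_k(W)$ is nondecreasing and tends to $1$; see (\ref{e:prolate}).

\begin{theorem}\label{t:jump}
Let $\theta$ be a jump value.
\begin{enumerate}
\item[(i)] Uniformly over all $N$ with $\ell\ge\ell_0$, we have $\Theta(N;\theta)=2K\,2^R/\epsilon+O(1)$.
\item[(ii)] Suppose that $1/\epsilon\in\bN$, and let $N\to\infty$ along a sequence on which $\ell\to\ell_*>0$. If $k\ge0$ satisfies
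\[
\lambda_k(\epsilon\ell_*)<\frac{\beta(K+)-\theta^{-2}}{g(K)}<\lambda_{k+1}(\epsilon\ell_*),
\]
then $\Theta(N;\theta)=2K\,2^R/\epsilon-k$ for all sufficiently large $N$ in the sequence.
\end{enumerate}
\end{theorem}

The quotient in (ii) lies in $(0,1)$, so $k$ exists unless the quotient equals one of the eigenvalues. By Lemma \ref{l:beta}(ii) and monotonicity in $N$ and $\theta$, the two theorems contain the bound $\Theta(N;\theta)=O(N)$ for all $N$ and all $\theta>1$.

\subsection{The Daubechies wavelets}

\begin{corollary}\label{c:daub}
Let $\phi$ be a Daubechies scaling function, with Haar included. Put
\[
\theta_*=g(1/2)^{-1/2},\qquad\theta_{**}=\Big(\min_{0\le x\le1}\big(g(x)+g(1-x)\big)\Big)^{-1/2}.
\]
Then $1\le\theta_{**}<\theta_*$, and the following hold.
\begin{enumerate}
\item[(i)] Every $\theta>\theta_*$ is a jump value, with $K=1/2$. If $1/\epsilon\in\bN$ and $\lambda_k(\epsilon a)<1-(\theta_*/\theta)^2<\lambda_{k+1}(\epsilon a)$, then $\Theta(N_R;\theta)=2^R/\epsilon-k$ for all sufficiently large $R$.
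\item[(ii)] Every $\theta\in(\theta_{**},\theta_*)$ is a crossing value, and $K$ is the root in $(1/2,1)$ of $g(1-K)=\theta^{-2}$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $1/\epsilon\in\bN$ and $\theta>\theta_*$, Theorem 4.5 of \cite{AHP} states that $\Theta(N_R;\theta)=2^R/\epsilon$ for large $R$. Since $\lambda_1(W)=W$, the corollary confirms this when $\theta^2(1-\epsilon a)<\theta_*^2$. Together with monotonicity in $\theta$, it shows that the rate is strictly smaller when $\theta^2(1-\epsilon a)>\theta_*^2$. The upper bound and the asymptotic ratio in \cite{AHP} are unaffected. The lower bound there comes from instability at $M=c2^R$ for each fixed $c<1/\epsilon$, which gives only $\Theta(N_R;\theta)\ge(1-o(1))2^R/\epsilon$.
\end{remark}

\section{Proof of Theorem \ref{t:cross}}\label{s:p1}

We first pass to trigonometric polynomials. We then solve an extremal problem that describes the edge of the sampled band. The two parts are combined at the end of the section.

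Write $n=2^R$ and $h=\epsilon/n$, and assume that $n$ is large and $\ell\ge\ell_0$. We use a second normalization of the Fourier transform,
\[
\widetilde u(y)=(2\pi)^{-1/2}\int u(x)e^{-ixy}\,dx.
\]
Let $\cD_\alpha$ be the space of smooth functions on $\bR$ supported in $[-\alpha,\alpha]$. If $\alpha\le\pi$, then $\sum_{j\in\bZ}|\widetilde u(j)|^2=\|u\|^2$ on $\cD_\alpha$. We shall twice use the following inequality, obtained by completing the square in $y$:
\begin{equation}\label{e:square}
Z|x+y|^2+\gamma|y|^2\ge\frac{\gamma Z}{\gamma+Z}|x|^2\qquad(x,y\in\mathbb C,\ \gamma>0,\ Z>-\gamma).
\end{equation}

\subsection{From wavelets to trigonometric polynomials}

Each $f\in\cT_N$ has an expansion $f=\sum_kc_k\phi_{R,k}$. We associate with it
\[
m(\xi)=\sum_kc_ke^{-2\pi ik\xi},\qquad
d(\xi)=\overline{m_1(\xi)}\,m(\xi)+\overline{m_1(\xi+\tfrac12)}\,m(\xi+\tfrac12).
\]
Since $\hat f(n\xi)=n^{-1/2}m(\xi)\hat\phi(\xi)$, we have, as in \cite{AHP},
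\begin{equation}\label{e:PM}
\|f\|^2=\int_0^1|m|^2,\qquad\|P_Mf\|^2=h\sum_{j\in I_M}g(hj)|m(hj)|^2.
\end{equation}
The polynomial $d$ records only the finest scale. It lets us discard the coarse wavelets, whose supports extend beyond $[0,\ell]$.

\begin{lemma}\label{l:structure}
\begin{enumerate}
\item[(i)] Any two frequencies of $m$ differ by less than $(3a-2)n$. In particular, $|m|^2+|d|^2\le Cn\|f\|^2$.
\item[(ii)] The frequencies of $d$ lie in an interval of length $2q=n\ell$.
\item[(iii)] $\phi_{R,k}\in\cT_N$ for $0\le k\le2q-3a+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating the two-scale relations expresses each listed function through functions $\phi_{R,k}$ supported in $[1-a,2a-1]$. Hence $n(1-a)\le k\le n(2a-1)-a$, which gives (i).

Write $f=\sum_ka_k\phi_{R-1,k}+\sum_kb_k\psi_{R-1,k}$, where $b_k=0$ unless $1-a\le k\le q-a$. Then
\[
m(\xi)=\sqrt2\,m_0(\xi)\sum_ka_ke^{-4\pi ik\xi}+\sqrt2\,m_1(\xi)\sum_kb_ke^{-4\pi ik\xi}.
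\]
Unitarity of (\ref{e:unitary}) gives $d(\xi)=\sqrt2\sum_kb_ke^{-4\pi ik\xi}$, and (ii) follows.

For $k$ as in (iii), $\phi_{R,k}$ is supported in $[0,a]$, because $2q\le na+2a-2$. Its wavelet expansion thus involves only listed functions of scale at most $R-1$. A nonzero coefficient of $\psi_{R-1,k'}$ requires $2k'<k+a$, and so $k'\le q-a$. All these functions lie in $\cT_N$.
\end{proof}

The lattice $h\bZ$ need not be invariant under integer shifts. To deal with this, define a probability measure $\nu$ on $\bR/\bZ$ as follows. If $1/\epsilon\in\bN$, it is uniform on $h\bZ/\bZ$. Otherwise it is Lebesgue measure. In both cases it is invariant under translation by $1/2$. Write $w^\circ=\sum_kw(\cdot+k)$.

\begin{lemma}\label{l:quad}
For $f\in\cT_N$ we have $\int|m|^2\,d\nu=\|f\|^2$. For $w\in C_c^\infty(\bR)$ and $r\ge2$,
\[
\Big|h\sum_{j\in\bZ}w(hj)|m(hj)|^2-\int w^\circ|m|^2\,d\nu\Big|\le C_rn^{1-r}\|w^{(r)}\|_{L^1}\|f\|^2.
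\]
The same holds with $m(\cdot+\frac12)$ in place of $m$.
\end{lemma}

\begin{proof}
If $1/\epsilon\in\bN$, the first claim is the discrete Parseval identity, which applies by Lemma \ref{l:structure}(i). The difference in the second claim is then zero.

Otherwise $c=1/\epsilon-(3a-2)>0$. The polynomial $|m|^2$ has frequencies $|k|<(3a-2)n$ and coefficients bounded by $\|f\|^2$. Poisson summation gives
\[
h\sum_jw(hj)e^{-2\pi ikhj}=\sum_{p\in\bZ}\hat w(k+p/h).
\]
The terms with $p=0$ produce the integral. For $p\ne0$ we have $|k+p/h|\ge c|p|n$. Now use $|\hat w(y)|\le\|w^{(r)}\|_{L^1}|y|^{-r}$ and sum over $p$ and $k$. The argument for $m(\cdot+\frac12)$ is identical.
\end{proof}

Fix an even Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$ and with $\widetilde\chi$ compactly supported. The next lemma passes between $\cT_N$ and $\cD_\alpha$ in both directions.

\begin{lemma}\label{l:transfer}
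Let $\xi_0\in\bR$.
\begin{enumerate}
\item[(i)] Let $f\in\cT_N$ and $F_j=\chi(n^{-1/4}j)\,d(\xi_0\pm hj)$, with a fixed choice of sign. There is $u\in\cD_{\alpha_+}$, where $\alpha_+=\pi\epsilon\ell+Cn^{-1/4}$, such that $|F_j|=|\widetilde u(j)|$ for all $j$. Moreover,
\[
\sum_{|j|>\sqrt n}j^2|F_j|^2=O(n^{-10})\|f\|^2.
\]
\item[(ii)] Let $\alpha_-=\pi h(2q-3a+2)=\pi\epsilon\ell-O(1/n)$. Suppose that $u\in\cD_{\alpha_-}$ satisfies $\|u^{(r)}\|\le C_r(\log n)^{3r}$ for all $r\ge0$. Then there is $f\in\cT_N$ with $\|f\|^2=O(\log^3n)$ and
\[
h|m(\xi_0+hy)|^2=|\widetilde u(y)|^2+O(n^{-10})\qquad(|y|\le1/(2h)).
\]
Moreover, $|\widetilde u(y)|^2=O(n^{-10}y^{-2})$ for $|y|\ge\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{l:structure}(ii), $d(\xi_0\pm hy)$ is a combination of functions $e^{-ixy}$ with $x$ in an interval of length $2\pi\epsilon\ell$. Multiplication by $\chi(n^{-1/4}y)$ convolves the corresponding point masses with a smooth function supported in $|x|\le Cn^{-1/4}$. Centring the resulting support does not change the modulus of the transform. The tail bound follows from Lemma \ref{l:structure}(i) and the decay of $\chi$.

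(ii) Take $c_k=\sqrt{2\pi h}\,u(2\pi hk-\alpha_-)e^{2\pi ik\xi_0}$. Then $f\in\cT_N$ by Lemma \ref{l:structure}(iii), and $\|f\|^2\le C\|u\|_\infty^2\le C\|u\|\|u'\|$. By Poisson summation,
\[
\sqrt h\,m(\xi_0+hy)=\sum_{p\in\bZ}e^{-i\alpha_-(y+p/h)}\,\widetilde u(y+p/h).
\]
Both estimates follow from $|\widetilde u(y)|\le C_r(\log n)^{3r}|y|^{-r}$.
\end{proof}

\subsection{An extremal problem on an arc}

In this subsection, constants depend only on a fixed $\alpha_0\in(0,\pi)$ and, where indicated, on $r$.

\begin{proposition}\label{p:model}
For all sufficiently large $\Lambda$ and all $\alpha\in[\alpha_0,\pi]$, the following hold with $\mu=\mu(\alpha,\Lambda)$.
\begin{enumerate}
\item[(i)] Every $u\in\cD_\alpha$ satisfies
\[
\sum_{j\ge0}j|\widetilde u(j)|^2+\sum_{j<0}(\Lambda+j^2)|\widetilde u(j)|^2\ge(\mu-C)\|u\|^2.
\]
\item[(ii)] There is $u\in\cD_\alpha$ with $\|u\|=1$, with $\|u^{(r)}\|\le C_r(\log\Lambda)^{3r}$ for all $r$, and with
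\[
\sum_{j\ge0}j|\widetilde u(j)|^2+\Lambda\sum_{j<0}|\widetilde u(j)|^2\le\mu+C.
\]
\end{enumerate}
\end{proposition}

We abbreviate
\[
\kappa=\cot\frac\alpha2,\qquad b=\frac{1+\kappa^2}4,\qquad X=X(\alpha,\Lambda),\qquad E=z_1(bX)^{1/3}.
\]
Then $\mu=X+E$, and $\kappa$ and $b$ are bounded above. After replacing $u$ by $e^{ix/2}u$, we may use $F_j=\widetilde u(j+\frac12)$ in place of $\widetilde u(j)$. These are the coefficients of $u$ in the orthonormal basis $e_j=(2\pi)^{-1/2}e^{i(j+1/2)x}$ of $L^2(-\pi,\pi)$. Let $\Pi$ be the orthogonal projection onto the modes $j<0$, and put
\[
D=-i\frac{d}{dx},\qquad\cN(u)=\sum_{j<0}(\Lambda+j^2)|F_j|^2.
\]

For $\alpha<\pi$, map $x\in(-\alpha,\alpha)$ to $t\in\bR$ by $\tanh(\kappa t/2)=\kappa\tan(x/2)$. Differentiation gives
\begin{equation}\label{e:v}
\begin{split}
v&:=\frac{dx}{dt}=\frac{\cos^2(x/2)}{\cosh^2(\kappa t/2)}=1-\frac{\sin^2(x/2)}{\sin^2(\alpha/2)},\\
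\rho&:=\frac1v=1+(1+\kappa^{-2})\sinh^2(\kappa t/2)\ge1+bt^2.
\end{split}
\end{equation}
The map $u\mapsto G$, where $G(t)=\sqrt{v(x)}\,u(x)$, is an isometry. Since $\alpha-|x|$ is comparable to $e^{-\kappa|t|}$ for fixed $\alpha$, it takes $\cD_\alpha$ onto the smooth functions that decay, with all their derivatives, faster than every exponential. Under this map $D$ becomes $-i(\rho\,\partial_t+\rho'/2)$, and $A=\frac12(vD+Dv)$ becomes $-i\partial_t$.

\begin{lemma}\label{l:fermi}
Let $\alpha_0\le\alpha<\pi$ and $\omega(p)=(1+e^{2\pi p/\kappa})^{-1}$. For $u\in\cD_\alpha$,
\[
\|\Pi u\|^2=\int\omega(p)|\widetilde G(p)|^2\,dp,\qquad\int(\Lambda+p^2)\omega(p)|\widetilde G(p)|^2\,dp\le C\cN(u).
\]
\end{lemma}

\begin{proof}
Abel summation of a geometric series gives
\[
\Pi u(x)=\frac{u(x)}2+\frac1{4\pi i}\,\mathrm{p.v.}\!\int\frac{u(x')}{\sin((x-x')/2)}\,dx'.
\]
The subtraction formulas for $\tan$ and $\tanh$ give
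\[
\sin\frac{x-x'}2=\frac{\sqrt{v(x)v(x')}}{\kappa}\,\sinh\frac{\kappa(t-t')}2.
\]
Thus the compression of $\Pi$ to $(-\alpha,\alpha)$ acts on $G$ as one half of the identity plus principal value convolution with $\kappa/(4\pi i\sinh(\kappa t/2))$. Since
\[
\int_\bR\frac{\sin pt}{\sinh(\kappa t/2)}\,dt=\frac{2\pi}\kappa\tanh\frac{\pi p}\kappa,
\]
its multiplier is $\frac12-\frac12\tanh(\pi p/\kappa)=\omega(p)$. This proves the identity.

Applied to $Au$, the identity gives $\|\Pi Au\|^2=\int p^2\omega|\widetilde G|^2$. By (\ref{e:v}), $v$ is a trigonometric polynomial in $x$ of degree one, with bounded coefficients $v_{-1},v_0,v_1$. The matrix of $A$ in the basis $(e_j)$ is therefore tridiagonal, with entries $\frac12(j+k+1)v_{j-k}$. The entries linking $-1$ and $0$ vanish. Hence $\|\Pi Au\|^2\le C\sum_{j<0}j^2|F_j|^2$, and the inequality follows.
\end{proof}

The Airy zero enters through the next lemma. Its proof uses two standard devices for Schr\"odinger operators, the IMS localization formula and the ground state substitution. Let $V(y)=y$ for $y\ge0$, and $V(y)=X$ for $y<0$.

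\begin{lemma}\label{l:airy}
If $X$ exceeds a suitable constant, then every Schwartz function $G$ satisfies
\[
\int V(y)|\widetilde G(y)|^2\,dy+X\int\frac{bt^2}{1+bt^2}|G(t)|^2\,dt\ge(E-C)\|G\|^2.
\]
\end{lemma}

\begin{proof}
We may assume that $E\le\sqrt X\le X/2$. Put $c=bX$, $G_1=G/(1+bt^2)$, $G_2=G-G_1$ and $H=\widetilde G_1$. The second term on the left equals $c\|H'\|^2+X\|\widetilde G_2\|^2$. By (\ref{e:square}), the left side minus $E\|G\|^2$ is at least
\[
Q(H)=c\|H'\|^2+\int V^*|H|^2,\qquad V^*=\frac{X(V-E)}{X+V-E}.
\]
The new potential satisfies
\[
V^*\ge X/3\quad(y<0),\qquad V^*\ge y-E-8\quad(0\le y\le2\sqrt X),\qquad V^*\ge0\quad(y\ge\sqrt X).
\]
Choose smooth real $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and $|\chi_1'|+|\chi_2'|\le CX^{-1/2}$, supported in $y\le2\sqrt X$ and $y\ge\sqrt X$ respectively. Then
\[
Q(H)=Q(\chi_1H)+Q(\chi_2H)-c\int(\chi_1'^2+\chi_2'^2)|H|^2\ge Q(\chi_1H)-C\|H\|^2.
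\]

Let $y_0=2\sqrt b$ and $\varphi(y)=\Ai(c^{-1/3}(y+y_0)-z_1)$. This function vanishes at $-y_0$, is positive to the right of that point, and solves $c\varphi''=(y+y_0-E)\varphi$. For large $X$ it is increasing and concave on $[-y_0,0]$, so $0\le\varphi'(0)/\varphi(0)\le1/y_0$. Put $r=\varphi'/\varphi$ on $[0,\infty)$, and $r=r(0)$ on $(-\infty,0)$. With $H_1=\chi_1H$, expanding $\|H_1'-rH_1\|^2\ge0$ gives
\[
c\|H_1'\|^2\ge-\int c(r'+r^2)|H_1|^2.
\]
Here $c(r'+r^2)$ equals $y+y_0-E$ for $y>0$, and is at most $X/4$ for $y<0$. Hence $Q(H_1)\ge-(8+y_0)\|H_1\|^2$. Since $\|H_1\|\le\|H\|\le\|G\|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:model}]
Fix a large constant $X_0\ge1$. If $X<X_0$, then $\mu$ is bounded and (i) is trivial. In that case (ii) follows on decreasing $\alpha$ until $X=X_0$, which is possible within $[\alpha_0,\pi]$ for large $\Lambda$. We therefore assume that $X\ge X_0$. In particular, $\alpha<\pi$ and $\kappa^{-1}\le\log\Lambda$.

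\emph{Proof of (i).} For each fixed $c_0>0$ there is $C_1$ such that, for large $\Lambda$ and all $p\in\bR$,
\[
p+c_0(\Lambda+p^2)\omega(p)\ge X-C_1+V(p-X+C_1).
\]
For $p\ge X-C_1$ this is immediate. For smaller $p$ it suffices to bound the left side below by $2X$, and $2X\le C\log\Lambda$. If $0\le p<X-C_1$, the left side is at least $\frac12c_0e^{2\pi C_1/\kappa}\log\Lambda$, because $\Lambda e^{-2\pi X/\kappa}=\log\Lambda$. If $p<0$, it is at least $c_0\Lambda/2-1/(2c_0)$. Both bounds suffice when $C_1$ and $\Lambda$ are large.

By Lemma \ref{l:fermi}, it follows that for each fixed $\delta>0$ there is $C_1$ with
\begin{equation}\label{e:A}
\ip{Au}u+\delta\cN(u)\ge(X-C_1)\|u\|^2+\int V(p-X+C_1)|\widetilde G(p)|^2\,dp\qquad(u\in\cD_\alpha).
\end{equation}

Let $S$ be multiplication by $(e^{ix}-1)/(2\sin(\alpha/2))$, a function with squared modulus $1-v$. It preserves $\cD_\alpha$, and $\|Su\|\le\|u\|$. The coefficients of $Su$ are $(F_{j-1}-F_j)/(2\sin(\alpha/2))$, so $\cN(Su)\le C\cN(u)$. From $\ip{Du}u=\int\im(u'\bar u)$ and $\ip{Au}u=\int v\im(u'\bar u)$ we obtain
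\[
\ip{Du}u=\ip{Au}u+\ip{DSu}{Su}-\tfrac12\|Su\|^2.
\]
Using this twice gives
\[
\ip{Du}u\ge\ip{Au}u+\ip{ASu}{Su}+\ip{DS^2u}{S^2u}-\|u\|^2.
\]
The third term is at least $-\Lambda^{-1/2}\cN(S^2u)$, since $|j|\le\Lambda^{-1/2}(\Lambda+j^2)$. Apply (\ref{e:A}) to $u$ and to $Su$, dropping the nonnegative integral in the second case. For $\delta$ small and $\Lambda$ large, this yields
\[
\ip{Du}u+\cN(u)\ge(X-C)\|u\|^2+\int V(p-X+C_1)|\widetilde G(p)|^2\,dp+X\|Su\|^2.
\]
By (\ref{e:v}), $\|Su\|^2=\int(1-1/\rho)|G|^2\ge\int\frac{bt^2}{1+bt^2}|G|^2$. Lemma \ref{l:airy}, applied to $e^{-i(X-C_1)t}G$, bounds the right side below by $(X+E-C)\|u\|^2$. Since $\sum_{j\ge0}j|F_j|^2\ge\ip{Du}u-\frac12\|u\|^2$, this proves (i).

\emph{Proof of (ii).} Let $\Phi$ be the $L^2$-normalized multiple of $\Ai(y-z_1)\mathbf 1_{y\ge0}$. With $c=bX$, define $\Gamma$ by $\widetilde\Gamma(y)=c^{-1/6}\Phi(c^{-1/3}y)$. Since $\Phi(0)=0$, the Airy equation and scaling give
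\[
\int y|\widetilde\Gamma|^2+c\|t\Gamma\|^2=E,\qquad\|t\Gamma\|=O(X^{-1/3}),\qquad\|t\Gamma'\|=O(1),\qquad\|\Gamma^{(r)}\|\le C_rX^{r/3}.
\]
Also $|\widetilde\Gamma(y)|\le CX^{-1/2}y$ for $y\ge0$. Take
\[
G(t)=e^{iXt}\zeta(t)\Gamma(t),\qquad\zeta(t)=e^{-\kappa^2t^2},
\]
and let $u\in\cD_\alpha$ correspond to $G$. Then $\|u\|^2=1-O(X^{-2/3})$, which is at least $1/2$ if $X_0$ is large.

From (\ref{e:v}) and $|\sinh s|\le|s|e^{s^2/6}$ we get $0\le(\rho-1)\zeta^2\le bt^2$, and hence $|\rho\zeta^2-1|\le Ct^2$. Therefore
\begin{align*}
\ip{Du}u&=X\int\rho\zeta^2|\Gamma|^2+\int\rho\zeta^2\im(\Gamma'\overline\Gamma)\\
&\le X\|u\|^2+c\|t\Gamma\|^2+\int y|\widetilde\Gamma|^2+C\|t\Gamma\|\|t\Gamma'\|\le\mu\|u\|^2+C.
\end{align*}
Next, $\widetilde G(X+\cdot)=(2\pi)^{-1/2}\,\widetilde\zeta*\widetilde\Gamma$, and $\int e^{-\pi y/\kappa}|\widetilde\zeta(y)|\,dy$ is an absolute constant. Lemma \ref{l:fermi}, the bound $\omega(p)\le e^{-2\pi p/\kappa}$ and Young's inequality give
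\[
\Lambda\|\Pi u\|^2\le C\log\Lambda\int_0^\infty e^{-2\pi y/\kappa}|\widetilde\Gamma(y)|^2\,dy\le\frac{C\kappa^3\log\Lambda}X\le C.
\]

In the variable $t$, the function $D^ru$ is a sum of products of $r$ factors $\rho^{(k)}$, $k\ge0$, with one derivative of $G$ of order at most $r$. We have $|\rho^{(k)}|\le C_k\kappa^{-2}e^{\kappa|t|}$, and the Gaussian absorbs these exponentials. Hence
\[
\|D^ru\|\le C_r(\kappa^{-2}X)^r\le C_r(\log\Lambda)^{3r}.
\]
Finally, $\sum_{j\ge0}j|F_j|^2\le\ip{Du}u+\|Du\|\|\Pi u\|$, and the last product is $O(\Lambda^{-1/2}\log^3\Lambda)$. Normalizing $u$ completes the proof.
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Theorem \ref{t:cross}]
Put $\mu=\mu(\pi\epsilon\ell,N)=O(\log n)$. By (\ref{e:mu}),
\begin{equation}\label{e:robust}
\mu(\alpha,\Lambda)=\mu+O(1)\quad\text{whenever }\alpha\le\pi,\ \ \alpha=\pi\epsilon\ell+O(n^{-1/4}),\ \ \Lambda\asymp n.
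\end{equation}
Consider $M=2J-1$, so that $I_M=\{|j|<J\}$. Write $\Delta=K/h-J$, and suppose that $|\Delta|\le\log^2n$. We find a constant $C_*$ such that, for large $n$,
\begin{equation}\label{e:goal}
\Delta\le\mu-C_*\ \Longrightarrow\ C_{N,M}>1/\theta,\qquad\Delta\ge\mu+C_*\ \Longrightarrow\ C_{N,M}<1/\theta.
\end{equation}
Since $C_{N,M}$ is monotone in $M$, this proves the theorem. No constant below depends on $\Delta$.

\emph{Step 1: isolating the edges of the band.} By Lemma \ref{l:beta}(iv), we can fix $\delta>0$ with two properties. First, the closed intervals of radius $2\delta$ about $\pm K$ and $\pm K+\frac12$ are disjoint modulo $1$. Second, on $[K-2\delta,K+2\delta]$ we have $\beta'>0$, $m_1\ne0$ and $\beta+g>\theta^{-2}$. Fix $\gamma>0$ such that $\beta+g\ge\theta^{-2}+2\gamma$ on this interval and $\beta\ge\theta^{-2}+2\gamma$ on $[K+\delta,\infty)$.

Let $\eta$ be smooth and even, with $0\le\eta\le1$, equal to $1$ where $||\xi|-K|\le\delta$ and to $0$ where $||\xi|-K|\ge2\delta$. For $\vartheta\in\{\theta^{-2},\theta^{-2}+h\}$ put
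\[
\cE(f)=\|P_Mf\|^2-\vartheta\|f\|^2,\qquad Y_j=\beta(h|j|)-\vartheta+g(hj)\mathbf 1_{|j|<J}.
\]
We claim that, for $f\in\cT_N$,
\begin{equation}\label{e:split}
\cE(f)=h\sum_j\eta(hj)Y_j|m(hj)|^2+\int(1-\eta^\circ)(\sigma-\vartheta)|m|^2\,d\nu+O(n^{-2})\|f\|^2.
\end{equation}
Indeed, $|hJ-K|<\delta$. By (\ref{e:PM}), $\|P_Mf\|^2$ minus the first term on the right therefore equals $h\sum_jw(hj)|m(hj)|^2$, where
\[
w(\xi)=(1-\eta(\xi))g(\xi)\mathbf 1_{|\xi|<K}-\eta(\xi)(\beta(|\xi|)-\vartheta).
\]
This function is smooth and compactly supported, with derivatives bounded independently of $n$. If $0<||\xi|-K|\le2\delta$, no other point of $\xi+\bZ$ is within $2\delta$ of $\pm K$, and so $\sigma(\xi)=\beta(|\xi|)+g(\xi)\mathbf 1_{|\xi|<K}$. It follows that $w^\circ=(1-\eta^\circ)\sigma+\vartheta\eta^\circ$ everywhere. Lemma \ref{l:quad} with $r=3$ now gives (\ref{e:split}).

With $s=\beta'(K)>0$, Taylor's theorem gives
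\begin{equation}\label{e:taylor}
Y_{J+k}=sh\,(k-\Delta+O(1))\qquad(0\le k\le\sqrt n).
\end{equation}
For $hj$ in the support of $\eta$, we have $\gamma\le Y_j\le1$ if $|j|<J$, and $Y_j$ increases with $|j|$ for $|j|\ge J$.

\emph{Step 2: stability.} Take $\vartheta=\theta^{-2}+h$. By Lemma \ref{l:beta}(iii), $\sigma-\vartheta\ge\gamma$ wherever $\eta^\circ<1$. Also $1-\eta^\circ\ge\eta^\circ(\cdot+\frac12)$. Using the invariance of $\nu$ and Lemma \ref{l:quad} again, we obtain
\[
\cE(f)\ge h\sum_j\eta(hj)\big(Y_j|m(hj)|^2+\gamma|m(hj+\tfrac12)|^2\big)-Cn^{-2}\|f\|^2.
\]
Apply (\ref{e:square}) with $Z=Y_j/|m_1(hj)|^2$, $x=d(hj)$ and $y=-\overline{m_1(hj+\frac12)}\,m(hj+\frac12)$. This is allowed because $Y_j\ge-Ch\log^2n$. Since $|m_1|\le1$, it gives
\begin{equation}\label{e:Z}
\cE(f)\ge h\sum_j\eta(hj)Z_j|d(hj)|^2-Cn^{-2}\|f\|^2,\qquad Z_j=\frac{\gamma Y_j}{Y_j+\gamma|m_1(hj)|^2}.
\end{equation}

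We treat the terms with $j>0$. As $Z_{-j}=Z_j$, the others are treated in the same way with $d(-\cdot)$. Let $s_1=s/|m_1(K)|^2$. By (\ref{e:taylor}) and the statements following it, there is a constant $B$ such that, within the support of $\eta$,
\[
Z_{J+k}\ge\begin{cases}\gamma/2,&k<0,\\ s_1h(k-\Delta-B+1),&0\le k\le\sqrt n,\\ 0,&k>\sqrt n.\end{cases}
\]
In the middle range we used that $Y_{J+k}$ and $h(J+k)-K$ are both $O(n^{-1/2})$, so that $Z_{J+k}=Y_{J+k}/|m_1(K)|^2+O(h)$.

Set $\Lambda=\gamma/(4s_1h)$ and
\[
U_k=k-\Delta-B\quad(k\ge0),\qquad U_k=\Lambda+k^2-\Delta-B\quad(k<0).
\]
Then
\[
Z_{J+k}\ge s_1h\,\chi(n^{-1/4}k)^2U_k\qquad(|k|\le\sqrt n).
\]
For $k<0$ this follows from $k^2\chi(n^{-1/4}k)^2\le C\sqrt n$. For $k\ge0$ and $U_k\ge0$ it follows from $\chi\le1$. If $k\ge0$ and $U_k<0$, then $k=O(\log^2n)$, and it follows from $(1-\chi(n^{-1/4}k)^2)|U_k|=o(1)$.

Let $F_k=\chi(n^{-1/4}k)\,d(hJ+hk)$. Since $\eta(hJ+hk)=1$ for $|k|\le\sqrt n$, the tail bound of Lemma \ref{l:transfer}(i) gives
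\[
\sum_{j>0}\eta(hj)Z_j|d(hj)|^2\ge s_1h\sum_{k\in\bZ}U_k|F_k|^2-Cn^{-2}\|f\|^2.
\]
The sum on the right is nonnegative if $\Delta\le\mu-C_*$ and $C_*$ is large. When $\alpha_+\le\pi$, this follows from Lemma \ref{l:transfer}(i), Proposition \ref{p:model}(i) and (\ref{e:robust}). When $\alpha_+>\pi$, we have $\mu=o(1)$, and every $U_k$ is nonnegative.

Thus (\ref{e:Z}) gives $\|P_Mf\|^2\ge(\theta^{-2}+h-Cn^{-2})\|f\|^2$ for all $f\in\cT_N$. This is the first implication in (\ref{e:goal}).

\emph{Step 3: instability.} Take $\vartheta=\theta^{-2}$ and $\Lambda=2/(sh)$. Let $u$ be given by Proposition \ref{p:model}(ii) with $\alpha=\alpha_-$, and let $f$ be given by Lemma \ref{l:transfer}(ii) with $\xi_0=hJ$. Then $|m|^2=O(n^{-9})$ except within distance $h\sqrt n$ of $hJ+\bZ$, where $\eta^\circ=1$. So (\ref{e:split}) becomes
\[
\cE(f)=\sum_{|k|\le\sqrt n}Y_{J+k}|\widetilde u(k)|^2+o(h).
\]
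For $k<0$ we have $Y_{J+k}\le1\le sh(\Lambda-\Delta)$. For $k\ge0$ we use (\ref{e:taylor}). Proposition \ref{p:model}(ii), the decay of $\widetilde u$ and (\ref{e:robust}) give
\[
\cE(f)\le sh\,(\mu-\Delta+C).
\]
This is negative if $\Delta\ge\mu+C_*$ and $C_*$ is large, which is the second implication in (\ref{e:goal}).
\end{proof}

\section{Proof of Theorem \ref{t:jump}}\label{s:p2}

We keep the notation of Section \ref{s:p1}. For a jump value, $2K$ is odd by Lemma \ref{l:beta}(i), so both edges of the band lie in $\frac12+\bZ$. Since $g(-K)=g(K)$, the function $\sigma$ is Lipschitz on $\bR/\bZ$. With Lemma \ref{l:beta}(iii), this gives
\begin{equation}\label{e:sigma}
\sigma(\tfrac12)=\beta(K)+g(K)=\beta(K+),\qquad\sigma_0:=\min\sigma>\theta^{-2}.
\end{equation}

\begin{proof}[Proof of (i)]
Choose a smooth $\zeta$ with $0\le\zeta\le1$, with $\zeta=1$ on $(-\infty,-1]$, and with $\zeta(y)+\zeta(-y)=1$. Let $M=2J-1$, and let $B$ be a large constant. Below, $C$ is independent of $B$, and $o(1)$ refers to $n\to\infty$ with $B$ fixed.

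Suppose that $J\ge K/h+B$. The function $w(\xi)=g(\xi)\,\zeta\big(\frac{|\xi|-K}{Bh}\big)$ is at most $g$ and vanishes for $|\xi|\ge hJ$. The symmetry of $\zeta$ gives $w^\circ=\sigma+O(Bh)$, and $\|w''\|_{L^1}\le C/(Bh)$. By (\ref{e:PM}) and Lemma \ref{l:quad} with $r=2$,
\[
\|P_Mf\|^2\ge(\sigma_0-C/B-o(1))\|f\|^2\qquad(f\in\cT_N).
\]
So $C_{N,M}>1/\theta$ for large $B$ and $n$.

Suppose instead that $J\le K/h-3B$. Now take $w(\xi)=g(\xi)\,\zeta\big(\frac{|\xi|-K}{Bh}+2\big)$, which is nonnegative and equals $g$ for $|\xi|\le hJ$. We have $w^\circ\le1$, and $w^\circ=\beta(K)+O(Bh)$ within distance $Bh$ of $\frac12$. The function $f=\sum_{k=0}^{q-1}(-1)^k\phi_{R,k}$ lies in $\cT_N$ by Lemma \ref{l:structure}(iii). It satisfies $\|f\|^2=q\ge\ell_0n/2$ and $|m(\xi)|\le|2\xi-1|^{-1}$ on $[0,1]$. Hence the part of $\int|m|^2\,d\nu$ with $|\xi-\frac12|>Bh$ is at most $C\|f\|^2/B$. Lemma \ref{l:quad} gives
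\[
\|P_Mf\|^2\le(\beta(K)+C/B+o(1))\|f\|^2.
\]
Since $\beta(K)<\theta^{-2}$, we get $C_{N,M}<1/\theta$ for large $B$ and $n$.
\end{proof}

\begin{proof}[Proof of (ii)]
The prolate matrix is the Gram matrix of $k$ consecutive functions $(2\pi)^{-1/2}e^{ijx}$ on $[-\pi W,\pi W]$. Hence
\begin{equation}\label{e:prolate}
\lambda_k(W)=\sup\Big\{\sum_{j\in I_k}|\widetilde u(j)|^2:\ u\in C_c^\infty(-\pi W,\pi W),\ \|u\|=1\Big\},
\end{equation}
and the supremum over unit vectors in $\cD_{\pi W}$ is the same. Put $W=\epsilon\ell_*$ and $\tau=(\beta(K+)-\theta^{-2})/g(K)$.

Here $K/h$ is an integer. Fix any $k'\ge0$ and let $M=2K/h-k'$. The points $hj$ with $j\in I_{2K/h}\setminus I_M$ are within $O(h)$ of $\pm K$. Modulo $1$, they are the points $\frac12+hj$ with $j\in I_{k'}$. So (\ref{e:PM}) gives
\begin{equation}\label{e:gap}
\|P_Mf\|^2=\int\sigma|m|^2\,d\nu-g(K)\,h\sum_{j\in I_{k'}}|m(\tfrac12+hj)|^2+O(h)\|f\|^2.
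\end{equation}

First take $k'=k$. For $f\in\cT_N$ with $\|f\|=1$, put
\[
x=h\sum_{|j|\le\sqrt n}|m(\tfrac12+hj)|^2\in[0,1].
\]
Since $m_1(0)=0$ and $|m_1(\frac12)|=1$, the vectors with entries $\sqrt h\,|d(\frac12+hj)|$ and $\sqrt h\,|m(\frac12+hj)|$, $|j|\le\sqrt n$, differ by $O(n^{-1/2})$ in Euclidean norm. Apply Lemma \ref{l:transfer}(i) with $\xi_0=\frac12$. By (\ref{e:prolate}),
\[
\sum_{j\in I_k}|F_j|^2\le\lambda_k(\min\{\alpha_+/\pi,1\})\sum_j|F_j|^2,
\]
where the case $\alpha_+\ge\pi$ is trivial. As $\lambda_k$ is continuous, it follows that
\[
h\sum_{j\in I_k}|m(\tfrac12+hj)|^2\le\lambda_k(W)\,x+o(1),
\]
uniformly in $f$. Now (\ref{e:sigma}) and (\ref{e:gap}) give
\[
\|P_Mf\|^2\ge\big(\beta(K+)-g(K)\lambda_k(W)\big)x+\sigma_0(1-x)-o(1).
\]
Both coefficients exceed $\theta^{-2}$, the first because $\lambda_k(W)<\tau$. Thus $\Theta(N;\theta)\le2K/h-k$ for large $N$.

Next take $k'=k+1$. By (\ref{e:prolate}), there is a fixed $u\in C_c^\infty(-\pi W,\pi W)$ with $\|u\|=1$ and $\sum_{j\in I_{k+1}}|\widetilde u(j)|^2>\tau$. For large $N$ it lies in $\cD_{\alpha_-}$. Let $f$ be given by Lemma \ref{l:transfer}(ii) with $\xi_0=\frac12$. Then $\|f\|^2=\int|m|^2\,d\nu\to1$, and (\ref{e:gap}) gives
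\[
\|P_Mf\|^2\longrightarrow\beta(K+)-g(K)\sum_{j\in I_{k+1}}|\widetilde u(j)|^2<\theta^{-2}.
\]
Thus $\Theta(N;\theta)>2K/h-k-1$ for large $N$.
\end{proof}

\section{Proof of Corollary \ref{c:daub}}\label{s:p3}

\begin{proof}
For the Daubechies wavelet with $p$ vanishing moments, $|m_0|^2$ is a trigonometric polynomial of degree $2p-1$. It vanishes to order $2p$ at $\frac12$, and $1-|m_0|^2$ vanishes to order $2p$ at $0$ \cite{Dau}. Its derivative is therefore a negative multiple of $\sin^{2p-1}(2\pi\xi)$. The product formula $g(\xi)=\prod_{j\ge1}|m_0(2^{-j}\xi)|^2$ then shows that $g>0$ and $g'<0$ on $(0,1)$.

It follows that $g(\frac12)<g(x)+g(1-x)\le1$ on $[0,1]$, and so $1\le\theta_{**}<\theta_*$. The definition of $\beta$ gives
\[
\beta(t)=0\quad(t\le\tfrac12),\qquad\beta(t)=g(1-t)\quad(\tfrac12<t\le1),\qquad\beta(t)\ge\theta_{**}^{-2}\quad(t>1).
\]
The last bound holds because, for $t>1$, the sum contains both $g(x)$ and $g(x-1)$, where $x$ is the fractional part of $t$. These formulas give the stated values of $K$ and the classification of $\theta$. In case (i), the quotient in Theorem \ref{t:jump}(ii) is $1-(\theta_*/\theta)^2$, and $\ell\to a$ along $N=N_R$.
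\end{proof}

We now verify the examples of Section \ref{s:ex}. For the Haar wavelet, $g(\xi)=\sin^2(\pi\xi)/(\pi\xi)^2$ and $\theta_*=\pi/2$. By convexity, on $[0,1]$ we have
\[
1-g(x)-g(1-x)\le\pi^{-2}\sum_{k\ne0,1}(x-k)^{-2}\le\tfrac13-\pi^{-2}.
\]
Hence $\theta_{**}^{-2}\ge\frac23+\pi^{-2}>1.2^{-2}$, and $1.2$ is a crossing value. The first example is Theorem \ref{t:cross} with $\epsilon\ell=\frac12$.

For the second example, $\lambda_1(\frac12)=\frac12$, $\lambda_2(\frac12)=\frac12+\frac1\pi$ and $\lambda_3(\frac12)=\frac12+\frac{\sqrt2}\pi$. The corresponding thresholds $\theta_*(1-\lambda_k)^{-1/2}$ are approximately $2.22$, $3.69$ and $7.04$. So $\theta=2,3,5$ give $k=0,1,2$ in Corollary \ref{c:daub}(i).

\section{Conclusions and future work}

For real, compactly supported orthonormal wavelets, nonexceptional $\theta$ and $\ell\ge\ell_0$, we have determined the stable sampling rate to within a bounded number of samples. At crossing values, the lower-order terms depend only on $N$ and $\epsilon\ell$. At jump values the correction is bounded, and prolate eigenvalues give it exactly under the conditions of Theorem \ref{t:jump}(ii).

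The results are asymptotic. We have not made the bounded remainders explicit, and for moderate $N$ they may be as large as the slowly growing terms. We have also not treated exceptional values of $\theta$, or the start of a new scale, where $\ell\to0$. Lower-order terms for nonuniform samples, and for curved frequency regions in higher dimensions, are further open questions.

\end{document}
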